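# Probabilistic Safety Between Triggering Times for Learned High-Dimensional and Non-Lipschitz System Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long one control input can be held when the dynamics follow a matrix variate Gaussian process posterior and the state derivative is measured at the triggering time. Existing self-triggering rules bound the decrease of the control barrier condition through a Lipschitz constant of the whole vector field. We bound its leading random term by the fluctuation of one scalar Gaussian process along a fixed curve. The resulting rule needs only continuous sample paths. In a squared exponential example of dimension $n$, it lengthens the triggering time from order $1/n$ to order $1/\sqrt n$. For affine barriers with constant known terms, it is worst-case optimal, up to constant factors, over Lipschitz and Hölder classes of posteriors. We also find the exact small-margin asymptotics of the best triggering time for rough Matérn priors away from equilibria, and we give two extensions to higher relative degree.

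## 1. Introduction

A robot that learns its dynamics while operating must decide which input to apply and when to recompute it. Control barrier functions (CBFs) address the first question (Ames et al., 2019; Nguyen and Sreenath, 2016). For known dynamics, self-triggered and sampled-data CBF designs address the second (Yang et al., 2019; Breeden et al., 2022).

Khojasteh et al. (2020) treated both questions for dynamics described by a matrix variate Gaussian process (MVGP). Their main theorem converts a high-probability Lipschitz constant into a safe triggering time. Dhiman et al. (2023) computed such a constant from a four times differentiable kernel, following Lederer et al. (2019). They also gave a triggering time for higher relative degree, again from Lipschitz constants. Later work studies feasibility and online data collection (Castañeda et al., 2022; Lederer et al., 2024; Capone et al., 2025) and retains the Lipschitz assumption. That assumption excludes rough priors such as the exponential kernel, and rough random fields need not even have unique trajectories (see Colombo et al., 2026). For smooth priors it is costly, because a Lipschitz constant guards against all $n$ directions while the state follows a single curve.

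Tebbe et al. (2024) bound a Gaussian process along a curve that is fixed in advance. This does not apply directly to unknown dynamics, where the random field itself determines the curve. Existing remedies include bounds that are uniform over the domain (Lederer et al., 2019; Oh et al., 2026) and tubes around many sampled models (Prajapat et al., 2025).

This paper has three **contributions**. As in Khojasteh et al. (2020), they concern one inter-triggering interval, with the posterior taken as the law of the dynamics.

First, we use the MVGP covariance structure to compare the true trajectory with one that is independent of the safety-relevant component of the field. Given the state derivative at the triggering time, this yields a triggering rule for every MVGP with continuous paths (Theorem 1). Removing one component to gain independence is the idea of the cavity and leave-one-out methods (Mézard et al., 1987; Ma et al., 2020). To our knowledge it has not been used for this problem.

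Second, we prove converses. For affine barriers with constant known terms, the rule has the optimal worst-case dependence on the margin, speed, risk and regularity constants (Theorem 2). Under local scaling conditions we identify the best triggering time with its exact constant (Theorem 3).

Third, we show that the rule applies to any relative degree that holds almost surely, provided the input gain is uncertain (Proposition 2). For other sufficiently differentiable Gaussian posteriors we give a randomized rule based on one posterior sample (Theorem 4).

**The appendix collects notation, further remarks and all proofs.**

## 2. Background

The plant is

$$\dot x=f(x)+g(x)u=F(x)\underline u,\qquad \underline u=[1,\;u^\top]^\top, \tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The safe set is $\{x:h(x)\ge0\}$, where $h$ is continuously differentiable.

### 2.1 Learned Dynamics: Barrier Conditions

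For an extended class $K_\infty$ function $\alpha$, the control barrier condition is

$$\mathrm{CBC}(x,u):=\nabla h(x)^\top F(x)\underline u+\alpha(h(x))\ge0 .$$

At the triggering time $t_k$, the unknown $F$ has the MVGP law

$$\mathrm{vec}(F)\sim\mathcal{GP}\big(\mathrm{vec}(M_k),\,B_k\otimes A\big). \tag{2}$$

Here $B_k(x,x')$ is an $(m+1)\times(m+1)$ kernel and $A\succeq0$ is $n\times n$. At the state $x_k$, the input $u_k$ is chosen so that $\mathrm{CBC}(x_k,u_k)\ge\zeta$ with probability at least $\tilde p_k$, for a margin $\zeta>0$.

### 2.2 Learned Dynamics: Lipschitz-based Self-triggering

Let $L$ be a high-probability Lipschitz constant of $F\underline u_k$, let $\chi$ bound $\|\nabla h\|$, and let $L_{\alpha\circ h}$ be a Lipschitz constant of $\alpha\circ h$. The main theorem of Khojasteh et al. (2020) holds $u_k$ for

$$\tau_k\le\frac1L\ln\left(1+\frac{L\zeta}{(\chi L+L_{\alpha\circ h})\|\dot x_k\|}\right). \tag{3}$$

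For non-affine $h$, this formula needs an additional curvature term (Appendix B.1). Our aim is to replace $\chi L$ by a one-dimensional quantity and to remove the Lipschitz requirement.

## 3. Problem Statement

Set $t_k=0$ and $V(x):=F(x)\underline u_k$. We assume that $F$ has continuous sample paths. Like (3), our rule uses the derivative $v:=\dot x_k=V(x_k)$, which we assume is measured exactly.

Conditioning on $v$ preserves the covariance structure. With $\bar\kappa=\underline u_k^\top B_k\underline u_k$, it gives $V\sim\mathcal{GP}(\mu,\kappa A)$, where

$$\mu(x)=M_k(x)\underline u_k+\frac{\bar\kappa(x,x_k)}{\bar\kappa(x_k,x_k)}\big(v-M_k(x_k)\underline u_k\big),\qquad 
\kappa(x,x')=\bar\kappa(x,x')-\frac{\bar\kappa(x,x_k)\bar\kappa(x_k,x')}{\bar\kappa(x_k,x_k)} .$$

The fractions are omitted if $\bar\kappa(x_k,x_k)=0$. Unless stated otherwise, probabilities refer to this conditional law.

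We consider barrier conditions of the form

$$C(x)=a(x)^\top V(x)+b(x), \tag{4}$$

with known continuous $a$ and $b$. Relative degree one corresponds to $a=\nabla h$ and $b=\alpha\circ h$.

The equation $\dot x=V(x)$, $x(0)=x_k$, may have several solutions, and we protect against all of them. Let $\mathrm{Risk}(\tau)$ be the probability that some maximal solution fails to exist on $[0,\tau]$, or satisfies $C(x(t))<C(x_k)-\zeta$ at some $t\le\tau$.

**Problem 1.** Given $\delta\in(0,1)$, find an explicit $\tau_k$ with $\mathrm{Risk}(\tau_k)\le\delta$.

**Problem 2.** Determine the best triggering time $\tau^*:=\sup\{\tau:\mathrm{Risk}(\tau)\le\delta\}$.

The event $\{C(x_k)\ge\zeta\}$ is determined by $v$. Solving Problem 1 for each $v$ therefore keeps $C\ge0$ throughout $[0,\tau_k]$ with unconditional probability at least $\tilde p_k(1-\delta)$.

## 4. Self-triggered Control with a Leave-one-out Trajectory

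Write $a_k=a(x_k)$ and define

$$Y(x):=a_k^\top\big(V(x)-\mu(x)\big),\qquad e:=\frac{Aa_k}{a_k^\top Aa_k},\qquad \theta:=\frac1{\|e\|}\le\|a_k\| .$$

The scalar process $Y$ is centered, has kernel $(a_k^\top Aa_k)\kappa$, and vanishes at $x_k$. We assume $Aa_k\ne0$; the other case is in Remark 1.

Let $\mathbb B(R)$ be the closed ball of radius $R$ about $x_k$. For a modulus of continuity $\omega$, put

$$T(w,R):=\int_0^R\frac{ds}{w+\omega(s)},$$

$$\Delta(R):=\max_{x\in\mathbb B(R)}\Big\{|a_k^\top(\mu(x)-v)|+|b(x)-b(x_k)|+\|a(x)-a_k\|\big(\|v\|+\omega(R)\big)\Big\}.$$

Thus $\Delta$ bounds the variation due to the known terms: the posterior mean and the barrier.

**Theorem 1.** *In the setting of Sec. 3, let $R,S,\rho>0$ and assume:*

- **(A1)** *With probability at least $1-\delta_1$, $\|V(x)-V(x')\|\le\omega(\|x-x'\|)$ for all $x,x'\in\mathbb B(R)$.*
- **(A2)** *For every deterministic curve $\Gamma$ of length at most $R$ starting at $x_k$, $\mathbb P(\max_\Gamma|Y|>S)\le\delta_2$.*

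*If $\Delta(R)+S+\theta\omega(\rho)\le\zeta$, then $\mathrm{Risk}(\tau)\le2\delta_1+\delta_2$ for every finite*

$$\tau\le\min\big\{T(\|v\|,R),\;T(S/\theta,\rho)\big\}. \tag{5}$$

Every continuous random field satisfies (A1) for some $\omega$, whatever $\delta_1>0$ is. By continuity, $S$ and $\Delta(R)$ can be made small by decreasing $R$. The theorem therefore gives a positive triggering time for every continuous MVGP.

The proof uses the field $W=V-eY$, which is independent of $Y$. Given $W$, its trajectory is a fixed curve, so (A2) applies to it. The true trajectory departs from this curve under a forcing of size at most $S/\theta$. The modulus $\omega$ is charged for this departure $\rho$, whereas (3) charges it for the whole displacement $R$.

To make (A2) explicit, suppose that for some $\sigma>0$ and $H\in(0,1]$,

$$\mathbb E\big(Y(x)-Y(x')\big)^2\le\sigma^2\|x-x'\|^{2H}. \tag{6}$$

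Conditioning reduces variances, so it suffices to check (6) for the prior. For a squared exponential kernel with unit amplitude and length scale $\ell$, it holds with $H=1$ and $\sigma^2=a_k^\top Aa_k/\ell^2$, in every dimension.

Let $Z_H$ be standard fractional Brownian motion and $m_H:=\mathbb E\max_{[0,1]}Z_H$. In particular, $m_1=1/\sqrt{2\pi}$ and $m_{1/2}=\sqrt{2/\pi}$.

**Lemma 1.** *If (6) holds on $\mathbb B(R)$, then (A2) holds with $S=\big(m_H+\sqrt{2\ln(2/\delta_2)}\big)\sigma R^H$.*

In the next two results, $\delta_1=\delta_2=\delta/3$, $v\ne0$, and

$$\beta:=m_H+\sqrt{2\ln(6/\delta)} .$$

**Corollary 1 (Lipschitz paths).** *Suppose that (A1) holds on $\mathbb B(\bar R)$ with $\omega(s)=Ls$, that (6) holds there with $H=1$, and that $\Delta(R)\le\lambda R$ for $R\le\bar R$. Then $\mathrm{Risk}(\tau)\le\delta$ whenever $\tau\le T(\|v\|,\bar R)$ and*

$$\tau\le\frac1{3L}\ln\left(1+\frac{3L\zeta}{(\beta\sigma+\lambda)\|v\|}\right). \tag{7}$$

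For small margins, (3) is asymptotic to $\zeta/((\chi L+L_{\alpha\circ h})\|v\|)$, while (7) is asymptotic to $\zeta/((\beta\sigma+\lambda)\|v\|)$. Sec. 7 gives a standard kernel for which the gain is of order $\sqrt n$.

**Corollary 2 (Hölder paths).** *Let $\lambda\ge0$ satisfy $\beta\sigma+\lambda\le\theta L$, and set $R=(\zeta/(2\beta\sigma+2\lambda))^{1/H}$. Suppose that (A1) holds with $\omega(s)=Ls^H$, that (6) holds on $\mathbb B(R)$, and that $\Delta(R)\le\lambda R^H$. Then $\mathrm{Risk}(\tau)\le\delta$ for*

$$\tau\le\frac12\min\left\{\frac1{\|v\|}\left(\frac{\zeta}{2(\beta\sigma+\lambda)}\right)^{1/H},\;\frac\theta\zeta\left(\frac{\zeta}{2\theta L}\right)^{1/H}\right\}. \tag{8}$$

**Remark 1.** If $Aa_k=0$, then $Y\equiv0$. In that case (A1) and $\Delta(R)\le\zeta$ give $\mathrm{Risk}(\tau)\le\delta_1$ for $\tau\le T(\|v\|,R)$, by Lemma 2 and (10) in Appendix C.

## 5. Optimality of the Triggering Times

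We first isolate the effect of uncertainty by making the known terms constant. Fix $H,L,\sigma,\delta$ and $\|v\|>0$. Let $\mathcal P$ be the class of problems from Sec. 3, in all dimensions, in which:

- $a$ is a constant unit eigenvector of $A$ with positive eigenvalue;
- $b$ and $a^\top\mu$ are constant;
- (6) holds on $\mathbb R^n$;
- $V$ has modulus $Ls^H$ on $\mathbb R^n$ with probability at least $1-\delta/3$.

For these problems, $\theta=1$ and $\Delta\equiv0$.

**Theorem 2.** *Let $\delta\le1/10$, $L\ge2\beta\sigma$ and $\zeta>0$. Up to factors depending only on $H$,*

$$\inf_{\mathcal P}\tau^*\asymp
\begin{cases}
\dfrac1L\ln\left(1+\dfrac{L\zeta}{\beta\sigma\|v\|}\right), & H=1,\\[3mm]
\min\left\{\dfrac1{\|v\|}\left(\dfrac{\zeta}{\beta\sigma}\right)^{1/H},\;\dfrac1\zeta\left(\dfrac\zeta L\right)^{1/H}\right\}, & H<1.
\end{cases}$$

Hence no rule based on the same constants improves on (7) or (8) by more than a constant factor on this class. For $H<1$, the example for the second term uses our requirement that every solution be safe.

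The next result concerns individual posteriors. For $\delta<1/2$, let $Q_H>0$ be the $(1-\delta)$-quantile of $\max_{[0,1]}Z_H$. In particular, $Q_1=\Phi^{-1}(1-\delta)$ and $Q_{1/2}=\Phi^{-1}(1-\delta/2)$.

**Theorem 3.** *Fix $H\in(0,1]$ and $\delta\in(0,1/2)$. Consider a sequence of problems with $v\neq0$ and $Aa_k\ne0$, in which all other data, including the dimension, may vary. Set*

$$R^\circ=\left(\frac{\zeta}{\sigma Q_H}\right)^{1/H},\qquad\tau^\circ=\frac{R^\circ}{\|v\|}.$$

*Assume the following on $\mathbb B(3R^\circ)$.*

1. *Inequality (6) holds, and its two sides differ by $o(\zeta^2)$ uniformly.*
2. *With probability tending to one, $V$ has a deterministic concave modulus $\omega$ such that $\omega(w\tau^\circ)=o(w)$ for both $w=\|v\|$ and $w=\zeta/\theta$.*
3. *$\Delta(3R^\circ)=o(\zeta)$.*

*Then $\tau^*/\tau^\circ\to1$.*

Sample paths of a Matérn kernel $\kappa_0$ with smoothness $\nu<1$ are not Lipschitz, so (3) does not apply to them. Writing $\kappa_0$ as a function of distance, let $c_\nu=\lim_{s\to0}2(\kappa_0(0)-\kappa_0(s))/s^{2\nu}$.

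**Proposition 1.** *Let the prior have a locally Lipschitz mean and covariance $\kappa_0B\otimes A$, where $B$ is constant and $\kappa_0$ is Matérn with $\nu\in(0,1)$. Fix the Gaussian posterior from finitely many derivative observations. Suppose that $a$ and $b$ are locally Lipschitz, that $v\ne0$, and that $\sigma^2:=c_\nu(\underline u_k^\top B\underline u_k)(a_k^\top Aa_k)>0$. Then, for $\delta<1/2$,*

$$\tau^*\sim\frac1{\|v\|}\left(\frac{\zeta}{\sigma Q_\nu}\right)^{1/\nu}\qquad\text{as }\zeta\to0 .$$

For the exponential kernel, this reads $\tau^*\sim\zeta^2/\big(\sigma^2\|v\|\,\Phi^{-1}(1-\delta/2)^2\big)$.

## 6. Extension to Higher Relative Degree

For relative degree $r$, the exponential barrier condition of Nguyen and Sreenath (2016) is

$$\mathrm{CBC}^{(r)}(x,u)=\nabla\big(\mathcal L_f^{r-1}h\big)(x)^\top F(x)\underline u+K_\alpha\eta(x)\ge0,\qquad \eta=\big(h,\mathcal L_fh,\dots,\mathcal L_f^{r-1}h\big)^\top .$$

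It implies safety under their conditions on $K_\alpha$ and the initial state. In general it is not Gaussian, and Khojasteh et al. (2020) handle it with Cantelli's inequality. It simplifies when the posterior respects the relative degree. Let $B_k^{gg}$ be the block of $B_k$ that belongs to $g$, and let $\bar f$ be the posterior mean of $f$.

**Proposition 2.** *Under (2), suppose that $B_k^{gg}(x,x)\ne0$ on a dense set. Suppose also that, almost surely, $\mathcal L_f^jh$ is continuously differentiable for $j\le r-1$ and $\mathcal L_g\mathcal L_f^jh\equiv0$ for $j\le r-2$. Then $\mathcal L_f^jh=\mathcal L_{\bar f}^jh$ almost surely for $j\le r-1$.*

*Consequently, $\mathrm{CBC}^{(r)}$ is Gaussian and has the form (4) with known $a=\nabla\mathcal L_{\bar f}^{r-1}h$ and $b=K_\alpha\eta$. Theorem 1, its corollaries and Theorem 3 apply to it.*

This excludes some models, for example those with known $g$ and random $\eta$. For them we give a randomized rule, for which we do not claim optimality. It needs neither the structure (2) nor a measurement of $\dot x_k$.

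Let $\mathcal X$ be a closed ball with $x_k$ in its interior, and let $h\in\mathcal C^r$. Let $F$ be any Gaussian random element of $\mathcal C^{r-1}(\mathcal X)$, and let $\mathcal K$ be the unit ball of the reproducing kernel Hilbert space of its covariance. Write $C(x;F)$ for $\mathrm{CBC}^{(r)}(x,u_k)$ computed from $F$. Let $\mathsf T(F)\in[0,\infty]$ be the first time at which some solution from $x_k$ reaches $\partial\mathcal X$ or has $C\le0$. For $\gamma\ge0$, define

$$\mathsf T_\gamma(F):=\inf_{G\in\gamma\mathcal K}\mathsf T(F+G).$$

**Theorem 4.** *Fix $u_k$, and then draw an independent sample $F'$ from the law of $F$. With probability taken over both $F$ and $F'$,*

$$\mathbb P\big(\mathsf T(F)<\mathsf T_\gamma(F')\big)\le\Phi(-\gamma/\sqrt2). \tag{9}$$

*Suppose further that $F'\underline u_k$ is $L$-Lipschitz and $C(\cdot;F')$ is $L_C$-Lipschitz on $\mathcal X$. Set*

$$\bar s^2=\max_{\mathcal X}\|\mathrm{Cov}(F(x)\underline u_k)\|,\qquad 
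\rho(t)=\gamma\bar s\,\frac{e^{Lt}-1}{L},\qquad
\varepsilon=\sup_{x\in\mathcal X,\;G\in\gamma\mathcal K}|C(x;F'+G)-C(x;F')| .$$

*Then $\mathsf T_\gamma(F')$ is at least the first time at which the solution $x'$ generated by $F'$ satisfies $\mathrm{dist}(x'(t),\partial\mathcal X)\le\rho(t)$ or $C(x'(t);F')\le\varepsilon+L_C\rho(t)$.*

For $\delta<1/2$, the choice $\gamma=\sqrt2\,\Phi^{-1}(1-\delta)$ thus gives a triggering time with risk at most $\delta$ from one simulated trajectory. To bound $\varepsilon$, note that $C$ is a polynomial in the derivatives of $F$. Each derivative of $G\in\gamma\mathcal K$ is at most $\gamma$ times the corresponding posterior standard deviation in absolute value.

## 7. Example

Let $n\ge2$ and $x_k=0$, and give $V$ the prior $\mathcal{GP}(0,e^{-\|x-x'\|^2/2}I_n)$. The only observation is $V(0)=v$, where $v_1=0$ and $v$ has the typical size $\|v\|=\sqrt n$. Take $h(x)=1+x_1$ and $\alpha(h)=\zeta h$ with $\zeta\in(0,1]$, so that $C(0)=\zeta$.

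**Proposition 3.** *Fix $\delta\in(0,1/2)$. In this example:*

1. *Formula (3) gives at most $2\zeta/n$, for every $L$ that is valid with probability above $1/2$.*
2. *Corollary 1 gives at least $c_\delta\,\zeta/\sqrt n$, where $c_\delta>0$ depends only on $\delta$.*
3. *As $\zeta\to0$, $\tau^*\sim\zeta/\big(\Phi^{-1}(1-\delta)\sqrt n\big)$, uniformly in $n$.*

A Lipschitz constant of the scalar function $C$, as used in sampled-data margins, does not remove the loss in item 1. Indeed, $\|\nabla C(0)\|$ is itself of order $\sqrt n$.

## 8. Conclusion

The MVGP factorization was introduced for efficient inference. It also separates the component of the dynamics that drives the barrier condition from the remaining ones. This yields triggering times that need no Lipschitz assumption and are worst-case optimal, up to constants, on the classes of Theorem 2. Our results do not address feasibility of the chance constraint or the accumulation of risk over many intervals. They also bound the known terms over a ball, which can be conservative when the posterior mean varies quickly.

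## References

- R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.
- A. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath and P. Tabuada. Control barrier functions: theory and applications. *ECC*, 2019.
- C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12, 1974.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.
- J. Breeden, K. Garg and D. Panagou. Control barrier functions in sampled-data systems. *IEEE Control Syst. Lett.* 6, 2022.
- A. Capone, R. Cosner, A. Ames and S. Hirche. Learning safe control via on-the-fly bandit exploration. *ICML*, 2025.
- F. Castañeda, J. Choi, W. Jung, B. Zhang, C. Tomlin and K. Sreenath. Recursively feasible probabilistic safe online learning with control barrier functions. arXiv:2208.10733, 2022.
- M. Colombo, E. Hess-Childs and K. Rowan. Effective Lagrangian regularity and the uniqueness threshold for random Hölder velocity fields. arXiv:2608.05931, 2026.
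- V. Dhiman, M. J. Khojasteh, M. Franceschetti and N. Atanasov. Control barriers in Bayesian learning of system dynamics. *IEEE Trans. Automat. Control* 68, 2023. arXiv:2012.14964.
- M. J. Khojasteh, V. Dhiman, M. Franceschetti and N. Atanasov. Probabilistic safety constraints for learned high relative degree system dynamics. *L4DC*, 2020. arXiv:1912.10116.
- A. Lederer, J. Umlauft and S. Hirche. Uniform error bounds for Gaussian process regression with application to safe control. *NeurIPS*, 2019.
- A. Lederer, A. Begzadić, S. Hirche, J. Cortés and S. Herbert. Safe barrier-constrained control of uncertain systems via event-triggered learning. arXiv:2408.16144, 2024.
- C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20, 2020.
- M. Mézard, G. Parisi and M. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.
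- Q. Nguyen and K. Sreenath. Exponential control barrier functions for enforcing high relative-degree safety-critical constraints. *ACC*, 2016.
- S. Oh, J. Kim, J. Choi and N. Cho. Gaussian process data-driven Hamiltonian for probabilistic safe set construction. arXiv:2611.31764, 2026.
- M. Prajapat, J. Köhler, A. Lahr, A. Krause and M. Zeilinger. Finite-sample-based reachability for safe control with Gaussian process dynamics. arXiv:2505.07594, 2025.
- J. Tebbe, C. Zimmer, A. Steland, M. Lange-Hegermann and F. Mies. Efficiently computable safety bounds for Gaussian processes in active learning. *AISTATS*, 2024. arXiv:2402.18260.
- G. Yang, C. Belta and R. Tron. Self-triggered control for safety critical systems using control barrier functions. *ACC*, 2019.

## Appendix A. Notation and Standard Facts

Norms are Euclidean or operator norms. We write $\Phi$ for the standard Gaussian distribution function and $\mathcal L_fh=\nabla h^\top f$. A *modulus* is a continuous nondecreasing function on $[0,\infty)$ that vanishes exactly at zero. The process $Z_H$ is continuous, centered and Gaussian, with $Z_H(0)=0$ and $\mathbb E(Z_H(s)-Z_H(s'))^2=|s-s'|^{2H}$.

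Events of the form "some solution has a given Borel property" are analytic. They are therefore measurable for the completed probability measures, which we use throughout.

Let $X$ and $X'$ be continuous centered Gaussian processes on a compact metric space. We use three facts.

- **Sudakov–Fernique** (Adler and Taylor, 2007, Thm. 2.2.3). If $\mathbb E(X_s-X_t)^2\le\mathbb E(X'_s-X'_t)^2$ for all $s,t$, then $\mathbb E\max X\le\mathbb E\max X'$.
- **Borell–TIS** (ibid., Thm. 2.1.1). If $\mathbb EX_t^2\le\varsigma^2$ for all $t$, then $\mathbb P(\max X>\mathbb E\max X+\varsigma q)\le e^{-q^2/2}$ for $q>0$.
- **Gaussian isoperimetry** (Borell, 1975). Let $F$ be Gaussian in a separable Banach space, with reproducing kernel unit ball $\mathcal K$. For closed $\mathcal A$ and $\gamma\ge0$, $\mathbb P(F\in\mathcal A+\gamma\mathcal K)\ge\Phi\big(\Phi^{-1}(\mathbb P(F\in\mathcal A))+\gamma\big)$. The set $\mathcal K$ is compact and symmetric.

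The function $J(q)=\mathbb P(\max_{[0,1]}Z_H\le q)$ is log-concave, because Gaussian measures are (Borell, 1974). It satisfies $0<J(q)<1$ for $q>0$ and tends to one. Hence it is continuous and strictly increasing on $(0,\infty)$. Since $J(0)\le1/2$, the quantile $Q_H$ is unique and positive for $\delta<1/2$.

## Appendix B. Remarks

### B.1 Curvature of the barrier

The last term in $\Delta$ has no counterpart in (3), but it is necessary. Take $V\equiv v$ with $\|v\|=1$, $x_k=0$, $h=1-\|x\|^2$ and $\alpha(h)=\zeta h$ with $\zeta<1$. On the unit ball we may use $\chi=2$, $L_{\alpha\circ h}=\zeta$ and any $L>0$. As $L\to0$, the right side of (3) tends to $1$. However, $C(x(t))=\zeta(1-t^2)-2t$ is already negative at $t=\zeta/2$.

### B.2 Role of the matrix variate structure

Corollary 1 fails for general Gaussian fields. Let $x=(x_1,x_2,z)\in\mathbb R^{2+d}$, $x_k=0$, $\xi\sim\mathcal N(0,I_d)$ and

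$$V(x)=\big(-\xi^\top z,\;\sqrt d,\;\xi x_2\big),\qquad C=V_1+1,\qquad\zeta=1 .$$

Then (6) holds with $\sigma=H=1$, $\Delta\equiv0$, and $V$ has Lipschitz constant $\|\xi\|$, which concentrates around $\sqrt d$. For fixed $\delta$, formula (7) would give a time of order $d^{-1/2}$. But $C(x(t))=1-\|\xi\|^2\sqrt d\,t^2/2$ becomes negative at a time of order $d^{-3/4}$.

## Appendix C. Proofs

### C.1 Self-triggered control

We begin with a form of the classical Osgood–Bihari comparison.

**Lemma 2.** *Let $z$ be continuously differentiable on $[0,t]$, with $z(0)=0$ and $\|\dot z\|\le w+\omega(\|z\|)$. Its length $\ell(t)$ satisfies $T(w,\ell(t))\le t$. In particular, $\ell(t)\le R$ if $t\le T(w,R)$.*

*If a continuous field equals $v$ at $x_k$ and has modulus $\omega$ on $\mathbb B(R)$, then for every finite $\tau\le T(\|v\|,R)$ each maximal solution from $x_k$ exists on $[0,\tau]$ and has length at most $R$ there.*

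*Proof.* Since $\|z\|\le\ell$, we have $\dot\ell\le w+\omega(\ell)$. For $\epsilon>0$,

$$T(w+\epsilon,\ell(t))=\int_0^t\frac{\dot\ell(s)}{w+\epsilon+\omega(\ell(s))}\,ds\le t .$$

Let $\epsilon\to0$. The bound $\ell(t)\le R$ follows because $T(w,\cdot)$ is strictly increasing where it is finite.

For the last statement, apply this to $x-x_k$ until $x$ first reaches $\partial\mathbb B(R)$. That cannot happen before time $T(\|v\|,R)$, and a maximal solution cannot end while it stays in a compact set. ∎

#### Proof of Theorem 1

**Step 1: independence.** Let $W=V-eY$. For all $x,x'$,

$$\mathrm{Cov}(W(x),Y(x'))=\kappa(x,x')\big(Aa_k-e\,a_k^\top Aa_k\big)=0 .$$

The two processes are jointly Gaussian, so they are independent. Also $W(x_k)=v$.

**Step 2: reflection.** Since $Y$ is symmetric and independent of $W$, the field $V^-=W-eY$ has the same law as $V=W+eY$. Let $E$ be the event that both have modulus $\omega$ on $\mathbb B(R)$. By (A1), $\mathbb P(E^c)\le2\delta_1$.

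We have $W=(V+V^-)/2$ and $eY=(V-V^-)/2$. On $E$, therefore, $W$ has modulus $\omega$ and $Y$ has modulus $\theta\omega$ on $\mathbb B(R)$. Moreover,

$$C(x)-C(x_k)=Y(x)+a_k^\top(\mu(x)-v)+b(x)-b(x_k)+(a(x)-a_k)^\top V(x).$$

Whenever $V$ has modulus $\omega$ on $\mathbb B(R)$, this gives

$$|C(x)-C(x_k)-Y(x)|\le\Delta(R)\qquad\text{for }x\in\mathbb B(R). \tag{10}$$

**Step 3: the comparison curve.** Fix a realization of $W$ with modulus $\omega$ on $\mathbb B(R)$. By Peano's theorem and Lemma 2, the equation $\dot y=W(y)$, $y(0)=x_k$, has a solution on $[0,\tau]$ of length at most $R$. Fix one. By Step 1 and (A2), the event

$$E_y=\Big\{\max_{t\le\tau}|Y(y(t))|\le S\Big\}$$

has conditional probability at least $1-\delta_2$.

**Step 4: the true solutions.** On $E\cap E_y$, let $x$ be any maximal solution for $V$. By Lemma 2, it exists and stays in $\mathbb B(R)$ on $[0,\tau]$. Furthermore,

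$$\|\dot x-\dot y\|=\|V(x)-V(y)+eY(y)\|\le\omega(\|x-y\|)+S/\theta .$$

Since $\tau\le T(S/\theta,\rho)$, Lemma 2 gives $\|x(t)-y(t)\|\le\rho$. Combining this with the modulus of $Y$ and with (10),

$$|C(x(t))-C(x_k)-Y(y(t))|\le\Delta(R)+\theta\omega(\rho)\qquad\text{for }t\le\tau. \tag{11}$$

The margin condition has not been used so far. With it, (11) and $E_y$ give $C(x(t))\ge C(x_k)-\zeta$.

Thus, for almost every realization of $W$, the conditional probability that $E$ and a violation both occur is at most $\delta_2$. It is zero if $W$ lacks the modulus. This joint event does not depend on the choice of $y$, so no measurable selection is needed. Fubini's theorem gives $\mathrm{Risk}(\tau)\le2\delta_1+\delta_2$. ∎

#### Proof of Lemma 1

Parametrize the curve as a $1$-Lipschitz map $\Gamma:[0,R]\to\mathbb B(R)$. By (6), the increment variances of $Y\circ\Gamma$ are at most those of $\sigma Z_H$. Sudakov–Fernique and scaling give $\mathbb E\max(\pm Y\circ\Gamma)\le m_H\sigma R^H$. Since $Y(x_k)=0$, all variances are at most $\sigma^2R^{2H}$. Apply Borell–TIS to both signs. ∎

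#### Proof of Corollary 1

Here $T(w,R)=L^{-1}\ln(1+LR/w)$. For $\tau>0$, put

$$q=e^{L\tau},\qquad R=\|v\|\frac{q-1}L\le\bar R,\qquad S=\beta\sigma R,\qquad \rho=\frac S\theta\,\frac{q-1}L .$$

Both times in (5) equal $\tau$, and

$$\Delta(R)+S+\theta L\rho\le(\lambda+\beta\sigma q)R\le(\lambda+\beta\sigma)\|v\|\frac{q(q-1)}L\le(\lambda+\beta\sigma)\|v\|\frac{q^3-1}{3L}.$$

The last step uses $3q\le q^2+q+1$. By (7), the right side is at most $\zeta$. Apply Lemma 1 and Theorem 1. ∎

#### Proof of Corollary 2

Take $S=\beta\sigma R^H$ and $\rho=(\zeta/(2\theta L))^{1/H}\le R$. Then $\Delta(R)+S\le\zeta/2$ and $\theta\omega(\rho)=\zeta/2$. Also $\omega(R)/R\le\omega(\rho)/\rho\le\zeta/(\theta\rho)$. The bound $T(w,R)\ge R/(w+\omega(R))$ now gives

$$T(S/\theta,\rho)\ge\frac{\theta\rho}\zeta,\qquad T(\|v\|,R)\ge\left(\frac{\|v\|}R+\frac\zeta{\theta\rho}\right)^{-1}.$$

Both are at least the right side of (8). ∎

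### C.2 Optimality

#### Proof of Theorem 2

The lower bounds follow from Corollaries 1 and 2 with $\lambda=0$ and $\theta=1$, taking $\bar R$ arbitrarily large.

For the upper bounds, let $x_k=0$, let $a$ be the first coordinate vector, and let $A=aa^\top$. Put $z_\delta=\Phi^{-1}(1-\delta)$. The ratio $\beta/z_\delta$ is continuous on $(0,1/10]$ and tends to one as $\delta\to0$. It is therefore bounded by a constant depending only on $H$. For $\xi\sim\mathcal N(0,1)$, we have $\mathbb P(|\xi|>\beta)\le2e^{-\beta^2/2}\le\delta/3$.

**Case $H=1$.** On $\mathbb R^2$, let $V(x)=(\sigma\xi x_2,\;\|v\|+Lx_2/2)$. It satisfies (6), and it is $L$-Lipschitz when $|\xi|\le\beta$. Hence it belongs to $\mathcal P$. The change in $C$ is $\sigma\xi x_2(t)$, where $x_2(t)=2\|v\|(e^{Lt/2}-1)/L$. The risk exceeds $\delta$ once $\sigma z_\delta x_2(\tau)>\zeta$. Thus

$$\tau^*\le\frac2L\ln\left(1+\frac{L\zeta}{2z_\delta\sigma\|v\|}\right).$$

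Conclude with $\ln(1+cs)\le c\ln(1+s)$ for $c\ge1$.

**Case $H<1$, first term.** The field $V(x)=(\sigma\xi|x_2|^H,\;\|v\|)$ belongs to $\mathcal P$. The change in $C$ is $\sigma\xi(\|v\|t)^H$, so $\tau^*\le(\zeta/(z_\delta\sigma))^{1/H}/\|v\|$.

**Case $H<1$, second term.** On $\mathbb R^d$, let $\varphi(z)=\frac14z\|z\|^{H-1}$ with $\varphi(0)=0$. For $\|z\|\ge\|z'\|$ and $z\ne0$,

$$4\|\varphi(z)-\varphi(z')\|\le\|z\|^{H-1}\|z-z'\|+\|z'\|^H-\|z'\|\|z\|^{H-1}\le2\|z\|^{H-1}\|z-z'\|\le4\|z-z'\|^H .$$

The last step uses $\|z-z'\|\le2\|z\|$.

Now let $\xi\sim\mathcal N(0,\frac{L^2}{4d}I_d)$. Choose $d$ so large that $L^2/(4d)\le\sigma^2$ and that $L/4\le\|\xi\|\le3L/4$ with probability at least $1-\delta/3$. Then

$$V(x_1,x_2,z)=\big(\xi^\top\varphi(z),\;\|v\|,\;\tfrac L2\varphi(z)\big)$$

belongs to $\mathcal P$. One of its solutions has

$$z(t)=-\varrho(t)\frac{\xi}{\|\xi\|},\qquad\varrho(t)=\left(\frac{(1-H)Lt}8\right)^{1/(1-H)} .$$

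With probability at least $1-\delta/3>\delta$, the decrease of $C$ along this solution is $\|\xi\|\varrho^H/4\ge L\varrho^H/16$. Therefore

$$\tau^*\le\frac{8}{(1-H)L}\left(\frac{16\zeta}L\right)^{(1-H)/H},$$

which is a constant depending on $H$ times $(\zeta/L)^{1/H}/\zeta$. ∎

In all three examples, $x_1$ decreases along the violating solution. The upper bounds therefore persist for $b=\alpha\circ h$, with $h=x_1+\text{const}$ and any $\alpha$.

#### Proof of Theorem 3

Fix $c\in(0,2)$ and $\epsilon\in(0,1)$. Put $\tau=c\tau^\circ$ and $R=3R^\circ$. Lemma 1 with $\delta_2=\epsilon$ gives $S=K\zeta$, where $K$ is constant along the sequence. Take $\rho=2(K+1)\tau^\circ\zeta/\theta$.

By concavity and assumption 2, $\omega(R)=o(\|v\|)$ and $\theta\omega(\rho)=o(\zeta)$. The bound $T(w,R)\ge R/(w+\omega(R))$ shows that both times in (5) eventually exceed $\tau$. Hence (11) applies. On $E\cap E_y$, every solution satisfies

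$$|C(x(t))-C(x_k)-Y(y(t))|\le\Delta(R)+\theta\omega(\rho)=o(\zeta)\qquad\text{for }t\le\tau. \tag{12}$$

Here $\mathbb P(E^c)\to0$, and $E_y$ has conditional probability at least $1-\epsilon$.

Fix any sequence of realizations of $W$ with modulus $\omega$. Since $\|\dot y-v\|\le\omega(R)=o(\|v\|)$, we have $\|y(t)-y(t')\|=(1+o(1))\|v\||t-t'|$ uniformly. Consider the centered Gaussian processes

$$X(s)=-\frac{Y(y(\tau s))}{\sigma(cR^\circ)^H},\qquad s\in[0,1].$$

They vanish at zero. By assumption 1, their increment variances are at most $(1+o(1))|s-s'|^{2H}$ and converge to $|s-s'|^{2H}$. Gaussian moment bounds and Kolmogorov's criterion give tightness. So $X$ converges in law to $Z_H$ in $\mathcal C[0,1]$.

Since $\sigma(cR^\circ)^H=c^H\zeta/Q_H$, it follows that

$$\mathbb P\Big(\max_{t\le\tau}\big(-Y(y(t))\big)>(1\pm\epsilon)\zeta\;\Big|\;W\Big)\to1-J\big((1\pm\epsilon)Q_Hc^{-H}\big).$$

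The sequence of realizations was arbitrary, so this convergence is uniform over them. Use (12), integrate over $W$, and let $\epsilon\to0$. This gives

$$\mathrm{Risk}(c\tau^\circ)\to1-J(Q_Hc^{-H}).$$

The limit is below $\delta$ for $c<1$ and above $\delta$ for $c>1$. Since Risk is nondecreasing, $\tau^*/\tau^\circ\to1$. ∎

#### Proof of Proposition 1

We verify the assumptions of Theorem 3 with $H=\nu$. The Bessel identity $(s^\nu K_\nu(s))'=-s^\nu K_{1-\nu}(s)$ shows that $-\kappa_0'(s)=s^{2\nu-1}\psi(s)$, with $\psi$ positive, bounded and decreasing. Hence

$$2(\kappa_0(0)-\kappa_0(s))\le c_\nu s^{2\nu},$$

with asymptotic equality at zero. It also follows that translates of $\kappa_0$ are locally Hölder with exponent $\nu'=\min(2\nu,1)>\nu$.

Conditioning on finitely many observations adds a finite combination of these translates to the mean. It subtracts a nonnegative term of order $\|x-x'\|^{2\nu'}$ from the increment variance. Since $R^\circ$ is of order $\zeta^{1/\nu}$, assumption 1 holds.

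By Kolmogorov's theorem, the sample paths are locally Hölder with every exponent $p<\nu$. Choose $p>\nu/(1+\nu)$ and $\omega(s)=\ln(1/\zeta)\,s^p$. This modulus is valid on $\mathbb B(1)$ with probability tending to one. Moreover, $\omega(\|v\|\tau^\circ)\to0$ and

$$\omega(\zeta\tau^\circ/\theta)=O\big(\ln(1/\zeta)\,\zeta^{p(1+1/\nu)}\big)=o(\zeta).$$

This is assumption 2. Finally, $\Delta(3R^\circ)=O((R^\circ)^{\nu'})=o(\zeta)$. ∎

### C.3 Higher relative degree

#### Proof of Proposition 2

We use induction on $j$, the case $j=0$ being trivial. Suppose that $j\le r-2$ and that $\mathcal L_f^jh$ almost surely equals the deterministic function $h_j=\mathcal L_{\bar f}^jh$. Then $h_j$ is continuously differentiable.

For each $x$, the vector $\nabla h_j(x)^\top g(x)$ vanishes almost surely. By (2), its covariance is

$$\big(\nabla h_j(x)^\top A\nabla h_j(x)\big)B_k^{gg}(x,x).$$

Hence $A\nabla h_j=0$ on a dense set, and so everywhere. It follows that $\nabla h_j(x)^\top f(x)$ has variance zero for each $x$. Almost surely it equals $\nabla h_j(x)^\top\bar f(x)$ on a countable dense set, and then everywhere by continuity. ∎

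#### Proof of Theorem 4

The function $C(x;F)$ is jointly continuous. By the Arzelà–Ascoli theorem, $\mathcal A_t=\{\mathsf T\le t\}$ is closed for each $t$. Since $\mathcal K$ is compact and symmetric, $\{\mathsf T_\gamma\le t\}=\mathcal A_t+\gamma\mathcal K$. With $p(t)=\mathbb P(\mathsf T(F)\le t)$, Gaussian isoperimetry gives

$$\mathbb P(\mathsf T_\gamma(F')>t)\le\Phi\big(-\Phi^{-1}(p(t))-\gamma\big).$$

Substitute $t=\mathsf T(F)$, which is independent of $F'$. The variable $p(\mathsf T(F))$ stochastically dominates a uniform variable, and the right side decreases in $p(t)$. For a standard Gaussian $N$, we obtain

$$\mathbb P\big(\mathsf T_\gamma(F')>\mathsf T(F)\big)\le\mathbb E\,\Phi(-N-\gamma)=\Phi(-\gamma/\sqrt2).$$

For the second claim, let $G\in\gamma\mathcal K$. The reproducing property gives $\|G(x)\underline u_k\|\le\gamma\bar s$. By Grönwall's inequality, every solution $x$ for $F'+G$ satisfies $\|x(t)-x'(t)\|\le\rho(t)$ while both lie in $\mathcal X$. Before the time in the statement, $x(t)$ is therefore interior to $\mathcal X$, and

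$$C(x(t);F'+G)\ge C(x'(t);F')-L_C\rho(t)-\varepsilon>0 .\qquad∎$$

### C.4 The example

#### Proof of Proposition 3

Write $V(x)=G(x)+e^{-\|x\|^2/2}(v-G(0))$, where $G$ has the prior law. Here $\theta=1$ and $\Delta(R)=\zeta R$, and (6) holds with $\sigma=H=1$.

**Item 1.** The Jacobian $DV(0)=DG(0)$ has independent standard Gaussian entries. Any Lipschitz constant, even one valid only along the trajectory, is at least $\|DV(0)v\|/\|v\|$. This variable has the chi distribution with $n$ degrees of freedom, whose median exceeds $\sqrt n/2$. So $L\ge\sqrt n/2$, and the right side of (3) is at most $\zeta/(L\|v\|)\le2\zeta/n$.

**Item 2.** Consider $X(x,p,q)=p^\top DG(x)q$ for $\|x\|\le1$ and unit vectors $p,q$. Second derivatives of a coordinate of $G$ along unit directions have variance at most $3$. The $L^2$ distance between two values of $X$ is therefore at most

$$\|p-p'\|+\|q-q'\|+\sqrt3\|x-x'\|\le\sqrt5\,\|(x,p,q)-(x',p',q')\| .$$

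Compare $X$ with $\sqrt5\,\langle N,(x,p,q)\rangle$, where $N\sim\mathcal N(0,I_{3n})$. Sudakov–Fernique gives $\mathbb E\max X\le3\sqrt{5n}$.

The second term of $V$ has Lipschitz constant at most $\|v-G(0)\|$, whose mean is at most $2\sqrt n$. Thus the Lipschitz constant of $V$ on $\mathbb B(1)$ has mean at most $9\sqrt n$. By Markov's inequality, Corollary 1 applies with $L=27\sqrt n/\delta$, $\bar R=1$ and $\lambda=1$. Both of its time bounds are at least $c_\delta\zeta/\sqrt n$.

**Item 3.** Take any sequence with $\zeta\to0$ and arbitrary $n$, so that $R^\circ=\zeta/Q_1$. The increment variance of $Y$ is

$$2\big(1-e^{-\|x-x'\|^2/2}\big)-\big(e^{-\|x\|^2/2}-e^{-\|x'\|^2/2}\big)^2 .$$

On $\mathbb B(3R^\circ)$ it equals $\|x-x'\|^2-O(\zeta^4)$, uniformly in $n$. By the mean bound in item 2, the modulus $\omega(s)=\sqrt{n/\zeta}\,s$ is valid with probability at least $1-9\sqrt\zeta$. It satisfies $\omega(w\tau^\circ)/w=\sqrt\zeta/Q_1\to0$. Finally, $\Delta(3R^\circ)=O(\zeta^2)$. Theorem 3 gives the claim. ∎
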